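# A SHORT PROOF OF THE SPARSE-SPAN ORACLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse combination of fine-tuned checkpoints can be fitted to a new task from few labels. The main statistical guarantee of *The Geometry of Transfer* is an oracle inequality for this fit. Its proof uses scalar and Hilbert-space Bernstein inequalities, transfers a restricted eigenvalue to the sample, bounds the coefficient error, and converts back to the population norm. We give a self-contained proof that replaces this chain with one pointwise exponential inequality and one quadratic inequality in the population error. The key observation is that the theorem's Gram event already bounds one factor of each score product, and this makes the score tail Gaussian at every level. The only tail bound we invoke is Markov's inequality. We recover the full theorem and its sample-size condition with explicit constants, without the group-envelope assumption, and with a lower bound only on the sum of the two penalties.

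## 1 INTRODUCTION

Reusing a model library means estimating, from a small target sample, how much of each stored update to apply. Anonymous (2026), hereafter GT, treats the updates as a dictionary of functions and estimates the projection of a target descent field onto their span by a sparse-group lasso (Simon et al., 2013). GT's main estimation result, Theorem 4.3, bounds the population error of this estimator. That theorem is our subject. Its design is random, and its residual may depend arbitrarily on the design and need not be conditionally centered.

The deterministic tools are classical. Cone arguments under restricted eigenvalues appear in Bickel et al. (2009), with group and general decomposable versions in Lounici et al. (2011) and Negahban et al. (2012). We take the use of first-order optimality from Koltchinskii et al. (2011) and van de Geer (2014). The latter also records that suitably weighted structured norms dominate the $\ell_1$ norm. Entrywise comparison of Gram matrices comes from van de Geer and Bühlmann (2009); see also Bühlmann and van de Geer (2011, Chapter 6).

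Other sparse-group results have different hypotheses. Cai et al. (2022) obtain optimal rates under independent Gaussian noise, and Yu and Jin (2026) take score and empirical curvature bounds as given in their general theorem. The shortest existing route we know to GT's theorem combines the classical tools above with the theory of sub-exponential variables (Vershynin, 2018, Sections 2.7–2.8). It needs a product lemma, a centering lemma, Bernstein's inequality, and a sample large enough for the Gaussian regime of that inequality to apply.

We avoid that theory. Each score coordinate is an average of inner products $U_i^\top V_i$, and the Gram event bounds $\sum_i\|U_i\|_2^2$. Subtracting a multiple of this sum in the exponent gives an exponential moment bound for every value of the Chernoff parameter. Compensating an exponent in this way is the method of self-normalization (de la Peña, 1999; Bercu and Touati, 2008; Delyon, 2009). Those inequalities normalize by squares or conditional variances of whole summands. Here only one factor is normalized.

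Our contributions are threefold. First, we prove in a few lines a single tail bound that does the work of both GT's concentration lemmas, including the Hilbert-space one. Second, we arrange the classical deterministic argument around the population error, so that no empirical restricted eigenvalue is needed. Third, we show that, for a nonzero projection, the guarantee on the Gram event holds at every sample size. Table 1 compares the arguments.

**Table 1: Ingredients of the proofs.**

| Step | GT | Shortest standard route | This paper |
|---|---|---|---|
| Concentration | Product and centering lemmas; scalar and Hilbert-space Bernstein | Product and centering lemmas; scalar Bernstein | Inequality (A.1) and Markov |
| Tail regimes | Two | Two | One |
| Score events | Atomwise and groupwise | Atomwise | Atomwise |
| Gram comparison | To the sample and back | To the sample and back | Once, at the error vector |

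## 2 TARGET GEOMETRY AND THE SOURCE SPAN

We recall GT's setting, treating the source library as fixed. Let $(X,Y)$ follow the target law, with $C$ classes, base logits $z_0(X)$, and $p_0=\operatorname{softmax}(z_0)$. Let $g(X,Y)$ be the logit gradient of the cross-entropy loss $\ell$ at $z_0(X)$. The curvature $W_0=\operatorname{diag}(p_0)-p_0p_0^\top$ is positive definite on $\mathbb R_0^C=\{v:\mathbf 1^\top v=0\}$, where all its powers are taken. For fields with values in $\mathbb R_0^C$, put

$$\langle h,h'\rangle_0=\mathbb E\{h(X)^\top W_0(X)h'(X)\}.$$

The target descent field is $r_0(x)=-W_0(x)^{-1}\mathbb E\{g(X,Y)\mid X=x\}$, with $0<\|r_0\|_0<\infty$.

The library supplies $M$ fields $\phi_1,\dots,\phi_M$ of finite norm, called atoms. Their indices are partitioned into sources $\mathcal E_1,\dots,\mathcal E_S$. Write $\Phi a=\sum_ja_j\phi_j$ and $G_{jk}=\langle\phi_j,\phi_k\rangle_0$, so that $\|\Phi a\|_0^2=a^\top Ga$. For $A\subset[M]$, let $h_A^\star$ be the orthogonal projection of $r_0$ onto $\mathcal V_A=\operatorname{span}\{\phi_j:j\in A\}$.

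The estimand is $h^\star=h^\star_{[M]}$. Fix a representation $h^\star=\Phi a^\star$ and define

$$T=\operatorname{supp}(a^\star),\qquad \mathcal S^\star=\{s:\mathcal E_s\cap T\ne\varnothing\},\qquad J=\bigcup_{s\in\mathcal S^\star}\mathcal E_s .$$

The sparsity levels are $q=|T|$ and $D_\star=|J|\ge q$.

## 3 SPARSE GEOMETRIC PROJECTION

From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, form

$$\hat G_{jk}=\frac1n\sum_i\phi_j(X_i)^\top W_0(X_i)\phi_k(X_i),\qquad \hat b_j=-\frac1n\sum_i\phi_j(X_i)^\top g(X_i,Y_i).$$

Let $\lambda_{\rm src},\lambda_{\rm atom}\ge0$ have sum $\lambda>0$. The estimator $\hat a$ is any minimizer over $\mathbb R^M$ of

$$\tfrac12a^\top\hat Ga-\hat b^\top a+\mathcal P(a),\qquad \mathcal P(a)=\lambda_{\rm src}\sum_{s=1}^S\sqrt{|\mathcal E_s|}\,\|a_{\mathcal E_s}\|_2+\lambda_{\rm atom}\|a\|_1. \tag{3.1}$$

The active part of the penalty is the seminorm

$$\mathcal I(a)=\lambda_{\rm src}\sum_{s\in\mathcal S^\star}\sqrt{|\mathcal E_s|}\,\|a_{\mathcal E_s}\|_2+\lambda_{\rm atom}\|a_T\|_1,$$

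and we write $A_\star=\lambda_{\rm src}\sqrt{D_\star}+\lambda_{\rm atom}\sqrt q$.

Define the whitened atoms and residual by

$$Z_j=W_0(X)^{1/2}\phi_j(X),\qquad R^\star=-W_0(X)^{-1/2}\{g(X,Y)+W_0(X)h^\star(X)\}.$$

With a subscript $i$ for the $i$th observation, substitution gives

$$G_{jk}=\mathbb EZ_j^\top Z_k,\qquad \hat G_{jk}=\frac1n\sum_iZ_{ij}^\top Z_{ik},\qquad \bar\xi_j:=(\hat b-\hat Ga^\star)_j=\frac1n\sum_iZ_{ij}^\top R_i^\star. \tag{3.2}$$

The score $\bar\xi$ is centered, because $\mathbb EZ_j^\top R^\star=\langle\phi_j,r_0-h^\star\rangle_0=0$.

## 4 THEORETICAL PROPERTIES

Proofs are in Appendix A. For completeness, we begin with the local identity that makes $h^\star$ the relevant estimand, which is GT's Theorem 4.1. We claim no novelty for its proof. Let $\bar\ell_x(z)=\mathbb E\{\ell(z,Y)\mid X=x\}$ and $\mathcal T(h)=\mathbb E[\bar\ell_X\{z_0(X)+h(X)\}-\bar\ell_X\{z_0(X)\}]$.

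**Proposition 4.1.** *Suppose that, for almost every $x$, $\bar\ell_x$ is $C^3$ on the ball of radius $r_{\rm loc}$ about $z_0(x)$, with third derivative of operator norm at most $L_3$. If $h\in\mathcal V_A$ and $\|h(X)\|_2\le r_{\rm loc}$ almost surely, then*

$$\mathcal T(h)-\operatorname{Rem}(h)=-\langle h,r_0\rangle_0+\tfrac12\|h\|_0^2=\tfrac12\|h-h_A^\star\|_0^2-\tfrac12\|h_A^\star\|_0^2,$$

*where $|\operatorname{Rem}(h)|\le L_3\,\mathbb E\|h(X)\|_2^3/6$.*

The quadratic part is therefore uniquely minimized over $\mathcal V_A$ at $h_A^\star$, with gain $\frac12\|h_A^\star\|_0^2$. Dividing by $\frac12\|r_0\|_0^2$ gives GT's squared transfer cosine, and maximizing over sets of bounded size gives GT's completeness index. The excess quadratic risk of $\Phi\hat a$ over $h^\star$ is $\frac12\|\Phi(\hat a-a^\star)\|_0^2$.

To bound this excess, we use two of GT's conditions. The first is the sub-Gaussian envelope: for some $K_\phi,K_\star>0$,

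$$\max_j\mathbb E\exp(\|Z_j\|_2^2/K_\phi^2)\le2,\qquad \mathbb E\exp(\|R^\star\|_2^2/K_\star^2)\le2. \tag{4.1}$$

The second is the population restricted-eigenvalue condition: for some $\kappa>0$,

$$\kappa\|u_J\|_2\le\|\Phi u\|_0\quad\text{whenever}\quad\mathcal P(u)\le4\,\mathcal I(u). \tag{4.2}$$

Condition (4.1) is part of GT's Assumption 4. Condition (4.2) is exactly GT's Assumption 5, whose cone is $\mathcal P-\mathcal I\le3\,\mathcal I$. Writing $\|\cdot\|_{\max}$ for the largest absolute entry, define the Gram event

$$\mathcal F=\{32D_\star\|\hat G-G\|_{\max}\le\kappa^2\}.$$

**Theorem 4.2.** *Assume (4.1) and (4.2). Let $\delta\in(0,1)$ and*

$$\lambda_{\rm src}+\lambda_{\rm atom}\ge8K_\phi K_\star\sqrt{\log(4M/\delta)/n}. \tag{4.3}$$

*Consider the assertion that every minimizer of (3.1) satisfies*

$$\|\Phi(\hat a-a^\star)\|_0^2\le\frac{16A_\star^2}{\kappa^2}\le\frac{32}{\kappa^2}\left\{D_\star\lambda_{\rm src}^2+q\lambda_{\rm atom}^2\right\}. \tag{4.4}$$

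*(a) If $q\ge1$, then for every $n$, the probability that $\mathcal F$ occurs and (4.4) fails is at most $\delta/2$.*

*(b) For any $q\ge0$, both $\mathcal F$ and (4.4) hold with probability at least $1-\delta$ provided that*

$$n\ge\max\{4,\ 2^{14}K_\phi^4D_\star^2\kappa^{-4}\}\log(6M^2/\delta). \tag{4.5}$$

This contains GT's Theorem 4.3, as the following comparisons show.

*Penalties and rate.* GT takes $\lambda_{\rm src}\ge c_1\sigma\sqrt{\{1+\log(S/\delta)\}/n}$ and $\lambda_{\rm atom}\ge c_2\sigma\sqrt{\log(M/\delta)/n}$, where $\sigma\ge C_1K_\phi K_\star$ for a universal $C_1>0$. Since $8\sqrt{\log(4M/\delta)}\le10+8\sqrt{\log(M/\delta)}$, any $c_1\ge10/C_1$ and $c_2\ge8/C_1$ give (4.3). At these penalty levels, (4.4) is GT's rate

$$O\left(\frac{\sigma^2[D_\star\{1+\log(S/\delta)\}+q\log(M/\delta)]}{\kappa^2n}\right).$$

*Empirical event.* GT's proof works on its event (A.6), which it uses both for empirical curvature and to return to the population norm. That event is

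$$L_\star^2\|\hat G-G\|_{\max}\le\kappa^2/2,\qquad L_\star=4\sqrt{D_\star}+3(\lambda_{\rm atom}/\lambda_{\rm src})\sqrt q.$$

It is contained in $\mathcal F$, since $L_\star^2\ge16D_\star$. Example B.1 shows that the theorem would be false if its event meant only the one-sided empirical curvature bound.

*Sample size.* GT's sufficient condition has order $K_\phi^4L_\star^4\kappa^{-4}\log(8M^2/\delta)$, and (4.5) is of no larger order when $q\ge1$. GT's proof also assumes that $n$ dominates the logarithms in the score bound. Part (a) removes this assumption for $q\ge1$. For $q=0$, part (b) retains it, and Example B.2 shows that it cannot be dropped.

## 5 CONCLUDING REMARKS

The oracle inequality rests on two facts. The penalty dominates $\lambda\|\cdot\|_1$, so entrywise control of the score and Gram matrix suffices. The Gram diagonal then supplies the normalization that makes this control elementary. The proof uses the model only through (3.2) and the centering of the score, so it applies to any loss with that representation. GT's separate corollaries on approximate sparsity and inexact computation, and its propositions on reparameterization and gating, are not treated here.

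# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 THE LOCAL PROJECTION IDENTITY

*Proof of Proposition 4.1.* Expand $t\mapsto\bar\ell_x\{z_0(x)+th(x)\}$ to second order at $0$ and evaluate at $1$. The linear term is $-h^\top W_0r_0$, the quadratic term is $\frac12h^\top W_0h$, and the Lagrange remainder is at most $L_3\|h(x)\|_2^3/6$ in absolute value. Taking expectations gives the first equality. The second holds because $\langle h,r_0\rangle_0=\langle h,h_A^\star\rangle_0$ for all $h\in\mathcal V_A$. □

### A.2 AN EXPONENTIAL INEQUALITY FOR INNER PRODUCTS

In this subsection $|\cdot|$ denotes the Euclidean norm. The vectors $U$ and $V$ may be dependent and need not be centered.

**Lemma A.1.** *Let $(U_i,V_i)$, $i\in[n]$, be independent copies of a pair $(U,V)$ with $\mathbb Ee^{|U|^2}\le2$ and $\mathbb Ee^{|V|^2}\le2$. Put $m=\mathbb EU^\top V$. For every $\varepsilon>0$,*

$$\mathbb P\left(\Big|\frac1n\sum_iU_i^\top V_i-m\Big|>\varepsilon,\ \ \sum_i|U_i|^2\le n\right)\le2e^{-n\varepsilon^2/16}.$$

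*Proof.* For $t>0$ and $x=tU^\top V$, we have

$$e^{x-t^2|U|^2}\le1+x+x^2e^{|V|^2/4}. \tag{A.1}$$

For $x\le1$, this follows from $e^x\le1+x+x^2$. For $x>1$, it follows from $x-t^2|U|^2\le|V|^2/4$.

Applying $y\le e^{y-1}$ to $y=|U|^2/2$ and $y=|V|^2/4$, and then Cauchy–Schwarz, gives

$$\mathbb E\,x^2e^{|V|^2/4}\le t^2\,\mathbb E\,|U|^2|V|^2e^{|V|^2/4}\le\frac{8t^2}{e^2}\,\mathbb Ee^{(|U|^2+|V|^2)/2}\le\frac{16t^2}{e^2}\le3t^2.$$

Hence the left side of (A.1) has mean at most $1+tm+3t^2\le e^{tm+3t^2}$.

If $\sum_iU_i^\top V_i>n(m+\varepsilon)$ and $\sum_i|U_i|^2\le n$, the product of the $n$ independent copies of that left side exceeds $e^{n(tm+t\varepsilon-t^2)}$. By Markov's inequality, this has probability at most $e^{-n(t\varepsilon-4t^2)}$. Take $t=\varepsilon/8$, and repeat with $-V$ in place of $V$. □

### A.3 THE ORACLE INEQUALITY

*Proof of Theorem 4.2.* **The error bound.** We first show that (4.4) holds on $\mathcal F$ whenever $\|\bar\xi\|_\infty\le\lambda/2$. Put $u=\hat a-a^\star$ and $N=\|\Phi u\|_0$. Cauchy–Schwarz and $q\le D_\star$ give

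$$\lambda\|u\|_1\le\mathcal P(u),\qquad \mathcal I(u)\le A_\star\|u_J\|_2,\qquad A_\star\le\lambda\sqrt{D_\star}. \tag{A.2}$$

By optimality, $\hat b-\hat G\hat a=\bar\xi-\hat Gu$ is a subgradient of $\mathcal P$ at $\hat a$. Therefore

$$u^\top\hat Gu\le\bar\xi^\top u+\mathcal P(a^\star)-\mathcal P(\hat a)\le\tfrac12\mathcal P(u)+\mathcal I(u)-\{\mathcal P(u)-\mathcal I(u)\}.$$

The second inequality uses (A.2), the triangle inequality for $\mathcal I$, and the fact that $\mathcal P-\mathcal I$ involves only coordinates where $a^\star$ vanishes. Rearranging gives the first inequality in

$$2u^\top\hat Gu+\mathcal P(u)\le4\,\mathcal I(u)\le4A_\star N/\kappa.$$

Since $\hat G\succeq0$, that inequality places $u$ in the cone of (4.2), which with (A.2) gives the second.

It follows that $u^\top\hat Gu\le2A_\star N/\kappa$ and, by (A.2), that $\|u\|_1\le4\sqrt{D_\star}\,N/\kappa$. On $\mathcal F$,

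$$N^2\le u^\top\hat Gu+\|\hat G-G\|_{\max}\|u\|_1^2\le\frac{2A_\star}{\kappa}N+\frac12N^2.$$

Thus $N\le4A_\star/\kappa$, which gives (4.4).

**The score.** Let $\mathcal B=\{\max_j\hat G_{jj}\le K_\phi^2\}$. Apply Lemma A.1 to $(Z_j/K_\phi,\,R^\star/K_\star)$, with $m=0$ and $\varepsilon=\lambda/(2K_\phi K_\star)$. A union bound over $j$ and (4.3) give

$$\mathbb P\big(\mathcal B\cap\{\|\bar\xi\|_\infty>\lambda/2\}\big)\le2Me^{-\log(4M/\delta)}=\delta/2. \tag{A.3}$$

**Part (a).** It suffices to show that $\mathcal F\subset\mathcal B$. Jensen's inequality and (4.1) give $G_{jj}\le K_\phi^2\log2$ for every $j$. A coordinate vector indexed by $T$ lies in the cone of (4.2), so also $\kappa^2\le K_\phi^2\log2$. On $\mathcal F$, therefore,

$$\hat G_{jj}\le G_{jj}+\kappa^2/32\le\tfrac{33}{32}K_\phi^2\log2<K_\phi^2.$$

**Part (b).** Markov's inequality for $\exp(n\hat G_{jj}/K_\phi^2)$, together with (4.5), gives

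$$\mathbb P(\mathcal B^c)\le M(2/e)^n\le Me^{-n/4}\le\delta/6.$$

If $q=0$, then $\mathcal F$ always holds. Otherwise, apply Lemma A.1 to each pair $(Z_j/K_\phi,\,Z_k/K_\phi)$ with $\varepsilon=\kappa^2/(32D_\star K_\phi^2)$. By (4.5),

$$\mathbb P(\mathcal B\cap\mathcal F^c)\le2M^2e^{-n\varepsilon^2/16}\le\delta/3.$$

Adding these two bounds to (A.3) gives total failure probability at most $\delta$. □

## B BOUNDARY EXAMPLES

These examples support the comparison in Section 4 and are not used in the proof. In both, $M=S=n=1$, $C=2$, and $Y\equiv1$. Let $X=(\tau,\zeta)$, where $\tau>0$ takes two values and has mean one, and $\zeta$ is an independent fair sign. Set $p_0(X)=(1,\tau)^\top/(1+\tau)$. Direct calculation gives $g=-W_0r_0$ and $r_0^\top W_0r_0=\tau$. Any centered field $\phi_1$ arises as an atom of the model $z_\theta=z_0+\theta\phi_1$.

**Example B.1 (empirical curvature alone is insufficient).** Let $\tau$ be uniform on $\{\eta,2-\eta\}$, where $0<\eta<1$, and take $\phi_1=r_0$. Then $G=a^\star=1$, $\hat G=\hat b=\tau$, and $R^\star=0$. Condition (4.2) holds with $\kappa^2=\eta$, and the empirical bound $\hat G\ge\kappa^2/2$ always holds.

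Since $K_\star$ can be arbitrarily small, the penalties $\lambda_{\rm src}=\lambda_{\rm atom}=\eta/2$ are admissible. With probability $1/2$ we have $\tau=\eta$, so $\hat a=0$ and the squared error is $1$. But $(D_\star\lambda_{\rm src}^2+q\lambda_{\rm atom}^2)/\kappa^2=\eta/2$. Letting $\eta\to0$ rules out any universal constant for $\delta<1/2$.

**Example B.2 (a zero projection needs a sample-size condition).** Let $\tau=L>1$ with probability $e^{-L}$. Otherwise let $\tau$ take the value in $(0,1)$ that makes $\mathbb E\tau=1$. Take $\phi_1=\zeta r_0$. Then $a^\star=0$, the Gram event always holds, and $\|Z_1\|_2^2=\|R^\star\|_2^2=|\hat b|=\tau$. Since $\mathbb Ee^\tau\le1+e<4$, condition (4.1) holds with $K_\phi=K_\star=\sqrt2$.

For $\delta=e^{-L}/2$, penalties of order $\sqrt L$ are admissible, whatever the universal constants. For large $L$ their sum is below $L$, so $\hat a\ne0$ with probability at least $2\delta$. The right side of (4.4) is zero, so the bound fails on that event.
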